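# The Price of Static Policies on Two-sided Platforms with Heterogeneous Reactiveness

Claude

*Autonomous unpublished manuscript*

## Abstract

On a two-sided platform, viewer and provider groups respond to recommendations at different speeds. In the participation model of Kiyohara, Yao and Dean (2025), these reaction rates do not affect the equilibria, and regret is measured against the best static policy. We study how far this benchmark can be from the optimal long-run welfare. We assume nonnegative, nondecreasing, concave response functions with loop gain $\rho<1$, so that every static policy is globally stable.

When the provider rates are within a fixed ratio of each other, there is a sharp threshold at $\rho=1/2$. Below it, a static policy is within a factor of optimal that does not depend on the number of groups or on the viewer rates. Above it, the worst-case factor for $m$ viewer rates is $(4\rho(1-\rho))^{-m}$, up to a polynomial in $m$. The lower bound is a linear platform with $2m+1$ groups, and it applies to every convergent policy. The upper bound follows from an inequality for the maximum of $m$ exponential moving averages. For unrestricted provider rates, we place the threshold between $\mathrm e/6\approx0.453$ and $1/2$.

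## 1 Introduction

Recommendations determine who takes part in a platform. Exposure attracts providers, a larger provider pool improves the content, and better content attracts viewers. Each response takes time, and the time differs between groups.

**Example 1 (Live streaming).** Subscribers form habits over months, while casual viewers respond within an evening. Featuring one genre can draw both kinds of viewers to it at once.

**Example 2 (Marketplace events).** A seasonal campaign builds an audience that lingers after it ends. A short sale in another category can start from that audience and add its own.

Kiyohara et al. (2025) model this feedback with a *reactiveness* parameter for each group. They show that myopic-greedy recommendation can be sub-optimal, and they propose a look-ahead policy. Their regret is measured against the best *static* policy, and their regret decomposition assumes that the deployed policy converges. In earlier models of permanent departure, a static benchmark loses nothing (Mladenov et al., 2020; Huttenlocher et al., 2023). Those results do not cover populations that can shrink and grow again.

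We therefore ask **how much welfare can be guaranteed by any method that settles on a static policy**. The answer depends on the *loop gain* $\rho$, which bounds the number of additional viewers generated by one additional unit of exposure. Throughout, let
$$\Gamma(\rho):=\frac1{4\rho(1-\rho)}.$$

Our contributions, all for concave platforms with $\rho<1$, are as follows.

- For every $\rho>1/2$, we construct a linear platform with $m$ viewer rates on which a periodic policy earns at least $\frac12\Gamma(\rho)^{m-1}$ times the welfare of every convergent policy.
- We prove that the base $\Gamma(\rho)$ is optimal when the provider rates are within a fixed ratio.
- For $0<\rho<1/2$ and a common provider rate, we show that the worst-case factor is $\Theta(1/(1-2\rho))$.
- For $\rho<\mathrm e/6$, we bound the factor in terms of $\rho$ alone, with no condition on any rate.

## 2 Two-sided systems with group-wise reactiveness

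We use the model of Kiyohara et al. (2025), with separate symbols for the two sides.

1. (Populations) Viewer group $k\in[K]$ has population $\lambda_k\ge0$. Provider group $l\in[L]$ has population $\mu_l\ge0$.
2. (Policy) A row-stochastic matrix $\pi$ shows provider group $l$ to viewer group $k$ with probability $\pi_{k,l}$.
3. (Payoffs) Given base utilities $b_{k,l}$ and population effects $f_{k,l}$, satisfaction and exposure are
$$s_k=\sum_l\pi_{k,l}\big(b_{k,l}+f_{k,l}(\mu_l)\big),\qquad e_l=\sum_k\pi_{k,l}\lambda_k.$$
4. (Social welfare) The welfare of a step is $R=\sum_k\lambda_ks_k$.

### 2.1 Dynamics and loop gain

Populations move toward reference levels at rates $\eta_k,\xi_l\in(0,1]$:
$$\lambda_{t+1,k}=(1-\eta_k)\lambda_{t,k}+\eta_k\bar\lambda_k(s_{t,k}),\qquad \mu_{t+1,l}=(1-\xi_l)\mu_{t,l}+\xi_l\bar\mu_l(e_{t,l}).$$
We call $X_t:=\sum_k\lambda_{t,k}$ the *audience*. The following assumption is in force throughout.

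**Assumption 1.** All $b_{k,l}$ are nonnegative. The functions $f_{k,l},\bar\lambda_k,\bar\mu_l:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ are nondecreasing and concave, with finite slope at $0$. With $w_{k,l}:=\bar\lambda_k'(0)f_{k,l}'(0)\bar\mu_l'(0)$, the *loop gain* $\max_l\sum_kw_{k,l}$ is at most $\rho<1$.

### 2.2 Static and dynamic benchmarks

The *long-run welfare* of a policy sequence $(\pi_t)$ is $\limsup_T\frac1T\sum_{t<T}R_t$. Let $R_{\rm dyn}$ be its supremum over all sequences, and let $R_{\rm st}$ be its supremum over constant sequences. The dynamics are deterministic, so $R_{\rm dyn}$ also covers feedback policies.

The *price of static policies* is
$$G_m(\rho,\sigma):=\sup R_{\rm dyn}/R_{\rm st}.$$
The supremum ranges over platforms of any size with $R_{\rm st}>0$, loop gain at most $\rho$, at most $m$ distinct viewer rates, and $\max_l\xi_l/\min_l\xi_l\le\sigma$. It is nondecreasing in $m$, $\rho$ and $\sigma$.

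## 3 Stability and the sub-optimality of static policies

Proofs for this section and the next two are in Appendix A.

### 3.1 Stability

We first ask: ***Can a policy be trapped at a bad equilibrium?*** Under Assumption 1, the starting point never matters.

**Proposition 1 (Global stability).** *All trajectories are bounded, and the long-run welfare of a policy sequence does not depend on the initial populations. Each static policy $\pi$ has a unique fixed point. If $\pi_t\to\pi$, the populations converge to that point, and the long-run welfare is at most $R_{\rm st}$.*

The fixed-point equations do not involve the rates, so neither does $R_{\rm st}$.

### 3.2 Sub-optimality

We next ask: ***How much can a platform gain by never converging?***

**Theorem 1 (Exponential gap).** *Let $1/2<\rho<1$ and $m\ge1$. There is a linear platform with $K=m+1$, $L=m$, loop gain $\rho$, $m$ viewer rates and one provider rate, on which a periodic policy has long-run welfare at least*
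$$\tfrac12\,\Gamma(\rho)^{m-1}R_{\rm st}.$$

In this platform, all reference functions are the identity and all provider rates are $1$. Viewer group $0$ receives utility $1$ from every provider. Viewer group $j\in[m]$ receives $\rho\mu_j$ from provider $j$ and nothing from the others. At each step, the policy *features* one provider by showing it to everyone.

To see the mechanism, let each group $j$ react much faster than group $j-1$. Suppose that the groups before $j$ supply an audience $Z$. If provider $j$ is featured for a fraction $\delta$ of the time, in short blocks, group $j$ settles near the solution of $\lambda_j=\delta\rho(Z+\lambda_j)$. The audience becomes $Z/(1-\rho\delta)$. It persists between the blocks, and the policy uses that time to do the same with provider $j+1$.

Welfare is quadratic in the populations, so each level multiplies it by
$$\frac{1-\delta}{(1-\rho\delta)^2}=1+(2\rho-1)\delta+O(\delta^2).\tag{1}$$
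This can exceed $1$ exactly when $\rho>1/2$. It equals $\Gamma(\rho)$ at $\delta=(2\rho-1)/\rho$.

The look-ahead policy of Kiyohara et al. chooses $\pi$ to maximize the myopic-greedy welfare at the reference populations that $\pi$ induces. It misses this gain entirely.

**Proposition 2.** *Start the platform of Theorem 1 with positive populations and a unique largest provider group. The exact look-ahead policy features that provider forever and attains $R_{\rm st}$.*

Thus a policy can have vanishing regret against the static benchmark and still earn an exponentially small share of the optimum. By Proposition 1, no refinement that converges can do better.

## 4 How large can the gap be?

The construction uses widely separated rates, linear functions and one featured provider at a time. ***Could another design compound faster?*** For provider rates within a fixed ratio, it cannot.

**Theorem 2 (Matching upper bound).** *There are absolute constants $C,C'$ such that, for all $m,\sigma\ge1$ and all $r\in[1/2,1)$ with $r>\rho$,*
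$$G_m(\rho,\sigma)\le\frac{C\sigma}{(r-\rho)^3}\,\Gamma(r)^m.$$
*In particular, for $1/2\le\rho<1$,*
$$G_m(\rho,\sigma)\le C'\sigma\Big(\frac m{1-\rho}\Big)^3\Gamma(\rho)^m.$$

The proof first bounds welfare by the second moment of total smoothed exposure. By duality, the policy's choice of which viewers to satisfy then becomes a maximum over moving averages, one for each viewer rate.

For $g\in\mathbb R^T$, indexed by $t=0,\dots,T-1$, write
$$(A_\eta g)_t:=\sum_{d=0}^t\eta(1-\eta)^dg_{t-d}.$$
Norms are Euclidean. Maxima, powers and inequalities between sequences are taken entrywise.

**Theorem 3 (Maximal inequality for $m$ rates).** *Let $0<\eta_1<\dots<\eta_m\le1$ and $0<r<1$. If nonnegative sequences $F,g$ satisfy $g=\max\{F,\ r\max_jA_{\eta_j}g\}$, then*
$$\|A_{\eta_1}g\|^2\le\Gamma(r)^m\|F\|^2.$$

Each rate costs at most one factor $\Gamma(r)$, however close it is to the other rates.

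## 5 When is a static policy near-optimal?

The remaining question is: ***When is the static benchmark safe to use?***

**Theorem 4 (Weak feedback).**

1. *For $0<\rho<1/2$ and a common provider rate,*
$$\frac1{4(1-2\rho)}\le\sup_mG_m(\rho,1)\le\frac{320}{1-2\rho}.$$
2. *For $\rho<\mathrm e/6$ and arbitrary rates on both sides,*
$$\sup_{m,\sigma}G_m(\rho,\sigma)\le\frac{320}{(1-6\rho/\mathrm e)^2}.$$

**Corollary 1 (Sharp threshold).** *Fix $\sigma\ge1$. Then $G_m(\rho,\sigma)$ is bounded in $m$ if and only if $\rho<1/2$. At $\rho=1/2$ it grows at most polynomially. For $1/2<\rho<1$,*
$$\lim_{m\to\infty}G_m(\rho,\sigma)^{1/m}=\frac1{4\rho(1-\rho)}.$$

The static policy behind our upper bounds spends half of each viewer's attention on a fixed exposure allocation and the other half greedily. This resembles the interpolated policy of Kiyohara et al. with $\beta=1/2$, and it gives some support to that design when feedback is weak. We make no claim about the cost of computing the allocation.

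## 6 Related work

**Participation dynamics.** The closest work is Kiyohara et al. (2025). Their example against myopic-greedy recommendation separates two static policies by a constant factor, whereas Theorem 1 separates all convergent policies from the optimum. Mladenov et al. (2020) reduce their provider-viability model to a stationary matching. Huttenlocher et al. (2023, Proposition 1) show that a constant recommendation attains the optimal long-run engagement under permanent departures. Wang et al. (2026) characterize optimal dynamic traffic allocation with total traffic held fixed. In our construction, the response of total traffic is the source of the gain.

**Periodic control.** The advantage of periodic inputs over constant ones is studied as the *gain of entrainment* (Katz et al., 2023). Massas and Margaliot (2026a) show that a convex output of a stable linear system has nonnegative gain, and they also study nonlinear cascades (2026b). Our example relies on the same convexity effect. Those works compare an input with its own mean. We compare the best policy of each kind and determine the worst-case growth rate of the ratio.

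**Maximal inequalities.** Several of our tools are classical.

- Lemma 4 is a dual form of the $L^2$ maximal inequality of Hardy and Littlewood (1930), whose constant $2$ explains the threshold.
- The nested schedule imitates the martingales that make Doob's inequality sharp (Dubins and Gilat, 1978).
- The weight in the proof of Theorem 2 comes from a variant of the iteration of Rubio de Francia (1984).
- The hypothesis of Theorem 3 implies an $A_1$-type condition. Sharp integrability results for $A_1$ weights are due to Bojarski et al. (1992) on the line and to Melas (2005) in the dyadic case.

We do not know of an earlier bound in terms of the number of moving averages.

## 7 Conclusion

For stable concave platforms with comparable provider rates, loop gain $1/2$ separates a bounded price of static policies from an exponential one, and the exponential base is exactly $1/(4\rho(1-\rho))$.

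These are worst-case statements. The example needs a period exponential in $m$ and large audience peaks, which early saturation would cap. For unrestricted provider rates, the lower bound still applies, but we have not determined whether the price is bounded for $\mathrm e/6\le\rho<1/2$.

## References

- Bojarski, B., Sbordone, C., and Wik, I. The Muckenhoupt class $A_1(\mathbb R)$. *Studia Mathematica*, 101, 1992.
- Dubins, L. E. and Gilat, D. On the distribution of maxima of martingales. *Proceedings of the AMS*, 68, 1978.
- Hardy, G. H. and Littlewood, J. E. A maximal theorem with function-theoretic applications. *Acta Mathematica*, 54, 1930.
- Huttenlocher, D., Li, H., Lyu, L., Ozdaglar, A., and Siderius, J. Matching of users and creators in two-sided markets with departures. arXiv:2401.00313, 2023.
- Katz, R., Kriecherbauer, T., Grüne, L., and Margaliot, M. On the gain of entrainment in a class of weakly contractive bilinear control systems with applications to the master equation and the ribosome flow model. arXiv:2307.03568, 2023.
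- Kiyohara, H., Yao, F., and Dean, S. Policy design for two-sided platforms with participation dynamics. *ICML*, 2025. arXiv:2502.01792.
- Massas, R. and Margaliot, M. On the gain of entrainment in stable linear control systems with a nonlinear output. arXiv:2606.23149, 2026a.
- Massas, R. and Margaliot, M. Gain of entrainment in nonlinear cascades. arXiv:2608.15214, 2026b.
- Melas, A. D. A sharp $L^p$ inequality for dyadic $A_1$ weights in $\mathbb R^n$. *Bulletin of the LMS*, 37, 2005.
- Mladenov, M., Creager, E., Ben-Porat, O., Swersky, K., Zemel, R., and Boutilier, C. Optimizing long-term social welfare in recommender systems: A constrained matching approach. *ICML*, 2020.
- Rubio de Francia, J. L. Factorization theory and $A_p$ weights. *American Journal of Mathematics*, 106, 1984.
- Wang, Z., Feng, L., and Wan, Z. Dynamic traffic allocation for revenue maximization on creator economy platforms. arXiv:2608.02293, 2026.

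## A Omitted proofs

Let $D$ be the delay matrix: $(Dg)_t=g_{t-1}$ and $(Dg)_0=0$. The matrices $D$ and $A_\eta$ are nonnegative and commute. Their row and column sums are at most $1$, so their operator norms are at most $1$.

### A.1 Proof of Proposition 1

Put $\alpha_l=\bar\mu_l'(0)$ and $\beta_l=\sum_k\bar\lambda_k'(0)f_{k,l}'(0)$. Since $\alpha_l\beta_l<1$, we can choose $c_l>\beta_l$ with $c_l\alpha_l<1$. Measure the distance between two states by
$$\sum_k|\Delta\lambda_k|/\eta_k+\sum_lc_l|\Delta\mu_l|/\xi_l.$$
Each response function is Lipschitz with constant equal to its slope at $0$. Hence one step under any $\pi$ reduces this distance by at least
$$\big(1-\max_lc_l\alpha_l\big)\sum_k|\Delta\lambda_k|+\sum_l(c_l-\beta_l)|\Delta\mu_l|.$$
The update is therefore a contraction, with a factor $\kappa<1$ independent of $\pi$.

The update is also continuous in $\pi$, so the image of the zero state is bounded uniformly in $\pi$. This gives bounded trajectories and unique fixed points. Two trajectories under the same policy sequence approach each other geometrically. Since $R$ is Lipschitz on bounded sets, they have the same long-run welfare.

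If $\pi_t\to\pi$, the distance $d_t$ to the fixed point of $\pi$ satisfies $d_{t+1}\le\kappa d_t+o(1)$. Thus $d_t\to0$, and $R_t$ tends to the long-run welfare of $\pi$. ∎

### A.2 Proofs of Theorem 1 and Proposition 2

Consider the platform described after Theorem 1, for now with any $\rho\in(0,1)$. We start it with $\lambda_0=1$, and this population never changes.

**Static welfare.** At a fixed point, $s_k=\lambda_k$ and $\sum_{j\ge1}\lambda_j\le\rho\sum_l\mu_l=\rho X$. Thus $\sum_{j\ge1}\lambda_j\le\rho/(1-\rho)$. Featuring one provider forever puts this whole amount in one group, so
$$R_{\rm st}=1+\rho^2/(1-\rho)^2.\tag{2}$$

**The schedule.** Fix $\delta\in(0,1)$ and an integer $n\ge2$. We define words over $[m]$ that list the featured providers. Let $\omega_{m+1}$ be empty. For $j=m,\dots,1$:

- Set $d_m=n$, and set $d_j=\lceil\delta|\omega_{j+1}|/(1-\delta)\rceil$ if $j<m$.
- A *$j$-round* is a *block* of $d_j$ copies of $j$, followed by $\omega_{j+1}$. Let $P_j$ be its length.
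- The word $\omega_j$ consists of $n^3$ consecutive $j$-rounds.

The policy repeats $\omega_1$. Set $\eta_j=1/(nP_j)$ and $\eta_0=\eta_1$.

Put $\delta_j=\delta$ for $j<m$, and $\delta_m=1$. As $n\to\infty$, we have $d_j\to\infty$ and $d_j/P_j\to\delta_j$.

Call a $j$-round *good* if it is not among the first $n^2$ rounds of its copy of $\omega_j$ and, for $j>1$, that copy lies in a good $(j-1)$-round. The fraction of time spent in blocks of good $j$-rounds tends to $\delta_j(1-\delta)^{j-1}$.

**Lemma 1.** *Let $Z_j=\prod_{i=1}^j(1-\rho\delta_i)^{-1}$. As $n\to\infty$, uniformly over the steps of good $j$-rounds,*
$$\lambda_j\ge(1-o(1))\rho\delta_jZ_j,\qquad\lambda_0+\dots+\lambda_j\ge(1-o(1))Z_j.$$
*This remains true if further viewer groups are added and follow the schedule.*

*Proof.* We use induction on $j$. Consider a copy of $\omega_j$ that contains good rounds. Throughout it, $\lambda_0+\dots+\lambda_{j-1}\ge Z$ for some constant $Z=(1-o(1))Z_{j-1}$. For $j=1$, take $Z=1$.

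Let $v$ and $v'$ be the values of $\lambda_j$ at the start of a round and of the next round. Since $(1-\eta_j)^{P_j}\ge1-1/n$, we have $\lambda_j\ge(1-1/n)v$ throughout the round. At each step $t$ of the block except the first,
$$s_{t,j}=\rho X_{t-1}\ge\rho(1-1/n)(Z+v).$$
Each such step contributes at least $\eta_j(1-1/n)s_{t,j}$ to $v'$. Therefore
$$v'\ge\Big(1-\frac1n\Big)v+\frac an(Z+v),\qquad a:=\rho\Big(1-\frac1n\Big)^2\frac{d_j-1}{P_j}.$$
Here $a\le\rho$ and $a\to\rho\delta_j$. After $n^2$ or more rounds,
$$v\ge\frac{aZ}{1-a}\big(1-\mathrm e^{-(1-\rho)n}\big)=(1-o(1))\rho\delta_jZ_j.$$
Both claims follow, because $Z_{j-1}+\rho\delta_jZ_j=Z_j$. The argument used only lower bounds on $X$, so additional groups do not affect it. ∎

**Proof of Theorem 1.** In a good $m$-round, after its first step, both $\lambda_m$ and $s_m$ are at least $(1-o(1))\rho Z_m$. Take $\delta=(2\rho-1)/\rho$. By (1), the long-run welfare is at least
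$$(1-o(1))(1-\delta)^{m-1}\rho^2Z_m^2=(1-o(1))\frac{\rho^2}{(1-\rho)^2}\Gamma(\rho)^{m-1}.$$
For $\rho>1/2$, (2) gives $R_{\rm st}<2\rho^2/(1-\rho)^2$. Taking $n$ large finishes the proof. ∎

**Proof of Proposition 2.** Under $\pi$, viewer group $j\ge1$ has reference population $\rho\pi_{j,j}\mu_j$. Its greedy satisfaction at the reference provider populations is $\rho e_j$. If $l$ is the largest provider group, the look-ahead objective is thus
$$1+\rho^2\sum_j\pi_{j,j}\mu_je_j\le1+\rho^2\mu_lX.$$
All viewer populations are positive, so equality holds exactly when $l$ is featured. After that step, $l$ is still the unique largest provider group. The viewer populations are still positive because $\eta_k<1$. Hence $l$ is featured forever, which attains (2). ∎

### A.3 Proof of Theorem 3

The key fact is that while a fast average stays above a level, the slower averages of it that lie below that level can only rise.

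**Lemma 2.** *Let $g\ge0$, $\gamma\in[0,1]$ and $h=A_\eta g$. Let $H=\max_iA_{\eta_i}g$, for finitely many rates $0<\eta_i<\eta$. Then*
$$\sum_{t:\,h_t>H_t}(h_t-\gamma H_t)(g_t-h_t)\ge0.$$

*Proof.* Put $\tau=(1-\eta)/\eta$, $\tau_i=(1-\eta_i)/\eta_i$, $\theta_i=\tau/\tau_i\in[0,1)$ and $z_i=A_{\eta_i}h$. All sequences are $0$ at time $-1$. From
$$A_\eta^{-1}=I+\tau(I-D)=\theta_iA_{\eta_i}^{-1}+(1-\theta_i)I$$
we obtain
$$g_t-h_t=\tau(h_t-h_{t-1}),\qquad A_{\eta_i}g=\theta_ih+(1-\theta_i)z_i.\tag{3}$$
For $c\ge0$, define
$$\Psi_t(c)=\mathbb I\{c>\max_iz_{i,t}\}\cdot\min_i\big[c-\gamma\big(\theta_ic+(1-\theta_i)z_{i,t}\big)\big].$$
This function is nonnegative, nondecreasing in $c$, and nonincreasing in each $z_{i,t}$. By (3),
$$\Psi_t(h_t)=\mathbb I\{h_t>H_t\}(h_t-\gamma H_t).$$

We claim that
$$\Psi_t(c)\le\Psi_{t-1}(c)\quad\text{for }c\le h_t.\tag{4}$$
If $\Psi_t(c)>0$, then $z_{i,t}<c\le h_t$ for every $i$. Since $z_{i,t}$ is a convex combination of $z_{i,t-1}$ and $h_t$, this forces $z_{i,t-1}\le z_{i,t}$. The claim follows.

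Let $V_t=\int_0^{h_t}\Psi_t(c)\,dc$. If $h_t\ge h_{t-1}$, then (4) gives
$$V_t-V_{t-1}\le\int_{h_{t-1}}^{h_t}\Psi_t(c)\,dc\le\Psi_t(h_t)(h_t-h_{t-1}).$$
If $h_t<h_{t-1}$, then (4) gives
$$V_t-V_{t-1}\le-\int_{h_t}^{h_{t-1}}\Psi_{t-1}(c)\,dc\le\Psi_{t-1}(h_t)(h_t-h_{t-1})\le\Psi_t(h_t)(h_t-h_{t-1}).$$
Summing over $t$ yields $\sum_t\Psi_t(h_t)(h_t-h_{t-1})\ge V_{T-1}\ge0$. Multiply by $\tau$ and use (3). ∎

**Proof of Theorem 3.** Put
$$\gamma=4r(1-r),\qquad H_j=\max_{i\le j}A_{\eta_i}g,\qquad\Phi_j=\langle H_j,\,g-rH_j\rangle.$$

We first show that $\Phi_{j+1}\ge\gamma\Phi_j$. Write $H=H_j$ and $h=A_{\eta_{j+1}}g$. At a time with $h\le H$, the summand of $\Phi_{j+1}-\gamma\Phi_j$ is $(1-\gamma)H(g-rH)$. This is nonnegative because $g\ge rH_m\ge rH$. At a time with $h>H$, the summand is
$$h(g-rh)-\gamma H(g-rH)=(h-\gamma H)(g-h)+(1-r)(h-2rH)^2.$$
These terms have a nonnegative sum by Lemma 2.

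Next, (3) gives $\langle H_1,g-H_1\rangle=\frac{1-\eta_1}{\eta_1}\langle H_1,(I-D)H_1\rangle\ge0$. Hence $\Phi_1\ge(1-r)\|H_1\|^2$.

Finally, $H_m(g-rH_m)=H_m(F-rH_m)_+\le F^2/(4r)$ entrywise. Combining the three steps,
$$(1-r)\gamma^{m-1}\|H_1\|^2\le\Phi_m\le\frac{\|F\|^2}{4r},$$
which rearranges to the claim. ∎

### A.4 Proof of Theorem 2

Fix a policy sequence. By Proposition 1, we may start from zero populations. Define the smoothed exposures $y_l=DA_{\xi_l}e_l$ and their sum $Y=\sum_ly_l$. For $y\in\mathbb R^L_{\ge0}$, put
$$S_k(y)=\max_l\big[b_{k,l}+f_{k,l}(\bar\mu_l(y_l))\big],\qquad B_k=\bar\lambda_k(S_k(0)),\qquad B=\sum_kB_k.$$
Concavity and induction on $t$ give $\mu_{t,l}\le\bar\mu_l(y_{t,l})$, so $s_{t,k}\le S_k(y_t)$. Writing $u_{t,k}=\bar\lambda_k(s_{t,k})$, we obtain
$$X=\sum_kDA_{\eta_k}u_k=\sum_le_l,\qquad u_k\le B_k+\sum_lw_{k,l}y_l,\qquad\sum_ku_k\le B+\rho Y.\tag{5}$$
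If $B=0$, the audience stays zero and $R_{\rm dyn}=0$. We therefore assume $B>0$.

**Lemma 3.** *The long-run welfare is at most $64(1+Q)R_{\rm st}$, where $Q:=\limsup_T\|Y\|^2/(B^2T)$.*

*Proof.* Let $W(y)=\sum_kS_k(y)\bar\lambda_k(S_k(y))$, and let $y^*\ge0$ maximize $W$ subject to $\sum_ly_l=B$. The function $W$ is nondecreasing. Concavity gives $W(cy)\le c^2W(y)$ for $c\ge1$. Hence $W(y_t)\le(1+Y_t^2/B^2)W(y^*)$.

The sequences $u_k$ and $s_k$ are nonnegative and similarly ordered. The rearrangement inequality gives $\langle D^du_k,s_k\rangle\le\langle u_k,s_k\rangle$ for every $d$. Since $\lambda_k$ is an average of the sequences $D^du_k$,
$$\sum_{t<T}R_t\le\sum_k\langle u_k,s_k\rangle\le\sum_{t<T}W(y_t).$$

It remains to show that $R_{\rm st}\ge W(y^*)/64$. Consider the following static policy. With probability $1/2$, it draws a provider from the distribution $y^*/B$. Otherwise, it shows group $k$ a provider attaining $S_k(y^*/4)$. On the closed set
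$$\{\lambda_k\ge B_k/2\ \text{ for all }k,\quad\mu_l\ge\bar\mu_l(y^*_l/4)\ \text{ for all }l\},$$
this policy gives $e_l\ge y_l^*/4$ and $s_k\ge S_k(y^*/4)/2\ge S_k(0)/2$. The set is therefore invariant, and it contains the fixed point. At that point, $s_k\ge S_k(y^*)/8$ and $\lambda_k=\bar\lambda_k(s_k)\ge\bar\lambda_k(S_k(y^*))/8$. ∎

We now bound $Q$. Below, $O(1)$ denotes a quantity bounded independently of $T$. Note that $Y$ is bounded, by Proposition 1.

**Removing the provider delay.** Put $\varepsilon=(r-\rho)/3$ and $\nu=\varepsilon\min_l\xi_l$. Then $\varepsilon<1/3$ and $(1-\varepsilon)^3r\ge\rho$.

Call a sequence $g\ge0$ *regular* if $g\ge(1-\nu)D^\top g$. Regularity is preserved by maxima, positive multiples, limits and each $A_\eta^\top$. For regular $g$, put $H=\max_kA_{\eta_k}^\top g$. Then
$$(DA_{\xi_l})^\top g\le\sum_{d\ge0}\frac{\xi_l(1-\xi_l)^d}{(1-\nu)^{d+1}}\,g=\frac{\xi_l}{\xi_l-\nu}\,g\le\frac g{1-\varepsilon},\qquad(DA_{\eta_k})^\top g\le\frac H{1-\varepsilon}.$$
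Together with (5), these give
$$\langle g,Y\rangle\le\frac{\langle g,X\rangle}{1-\varepsilon}\le\frac{B\sum_tH_t+\rho\langle H,Y\rangle}{(1-\varepsilon)^2}.\tag{6}$$

**Choosing the weight.** Let $F=(A_\nu^\top(Y^2))^{1/2}$. This sequence is bounded and regular, and $\|F\|\le\|Y\|$.

Put $\xi=\max_l\xi_l$ and $\vartheta=(1-\nu)(1-\xi)^2$, so that $0<1-\vartheta\le3\xi$. Since $Y_{t+1}\ge(1-\xi)Y_t$,
$$F_t^2\ge\nu Y_t^2\sum_{d<T-t}\vartheta^d\ge\frac\varepsilon{3\sigma}Y_t^2\big(1-\vartheta^{T-t}\big).$$
Consequently,
$$\langle F,Y\rangle\ge\sqrt{\varepsilon/(3\sigma)}\,\|Y\|^2-O(1).\tag{7}$$

The map $g\mapsto\max\{F,\ r\max_kA_{\eta_k}^\top g\}$ is a contraction in the sup norm and preserves regularity. Let $g$ be its fixed point. Then $g$ is regular, $\max_tg_t\le\max_tF_t$, and
$$g\ge\varepsilon F+(1-\varepsilon)rH.$$
Insert this into the left side of (6). The terms in $\langle H,Y\rangle$ can be dropped because $(1-\varepsilon)^3r\ge\rho$. Using $H\le g/r\le2g$, we get
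$$\varepsilon\langle F,Y\rangle\le\tfrac92B\sum_tg_t.\tag{8}$$

**Applying the maximal inequality.** Let $\eta$ be the smallest viewer rate. Since $g$ is bounded, $\sum_tg_t=\sum_t(A_\eta^\top g)_t+O(1)$. Reversing time turns each $A^\top$ into $A$. So the Cauchy–Schwarz inequality, Theorem 3 and $\Gamma(r)\ge1$ give
$$\sum_tg_t\le\sqrt T\,\Gamma(r)^{m/2}\|Y\|+O(1).$$
Combining this with (7) and (8), and letting $T\to\infty$, yields
$$Q\le\tfrac{243}4\,\sigma\varepsilon^{-3}\Gamma(r)^m.$$
Lemma 3 now gives the first bound of Theorem 2.

For the second bound, take $r=\rho+(1-\rho)/(m+1)$. Then $\Gamma(r)\le(1+1/m)\Gamma(\rho)$, so $\Gamma(r)^m\le\mathrm e\,\Gamma(\rho)^m$. ∎

### A.5 Proof of Theorem 4

**Lemma 4.** *Let $p_i$ be nonnegative, nonincreasing kernels on $\{0,1,\dots\}$, each with sum at most $1$. For sequences $v_i\ge0$, put $Z=\sum_ip_i*v_i$ and $V=\sum_iv_i$. Then $\|Z\|^2\le2\langle Z,V\rangle$, and hence $\|Z\|\le2\|V\|$.*

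*Proof.* For $a\le t$, let $z_{a,t}=\sum_ip_i(t-a)v_{i,a}$, so that $Z_t=\sum_{a\le t}z_{a,t}$. Each $z_{a,t}$ is nonincreasing in $t$. Therefore
$$Z_t^2\le2\sum_{a\le t}z_{a,t}\sum_{a'\le a}z_{a',t}\le2\sum_{a\le t}z_{a,t}Z_a.$$
Sum over $t$ and use $\sum_{t\ge a}z_{a,t}\le V_a$. ∎

**Part 1, upper bound.** Let $Z=\sum_kA_{\eta_k}u_k$. With a common provider rate $\xi$, we have $Y=D^2A_\xi Z$. Thus $\|Y\|\le\|Z\|$ and $\sum_tY_t\le\sum_tZ_t$. By (5), $\sum_tZ_t\le BT/(1-\rho)\le2BT$. Lemma 4 now gives
$$\|Z\|^2\le2\langle Z,B+\rho Y\rangle\le4B^2T+2\rho\|Z\|^2.$$
So $Q\le4/(1-2\rho)$, and Lemma 3 applies.

**Part 1, lower bound.** Fix $\zeta\in(0,\rho)$. Take the platform and schedule of Section A.2 with gain $\rho_0=\rho-\zeta$. Add a viewer group $*$ with rate $1$, zero base utility, and
$$f_{*,l}(\mu)=\zeta^{-2}\mu\ \text{ for all }l,\qquad\bar\lambda_*(s)=\zeta^3s.$$
The loop gain is now $\rho$. At any fixed point, $X\le1/(1-\rho)$ and $\lambda_*s_*\le X^2/\zeta$. Hence $R_{\rm st}\le(1+1/\zeta)/(1-\rho)^2$.

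In the block of a good $j$-round, from its third step on, Lemma 1 gives
$$\lambda_{t,*}s_{t,*}=X_{t-2}X_{t-1}/\zeta\ge(1-o(1))Z_j^2/\zeta,$$
where $Z_j$ is defined with $\rho_0$. Letting $n\to\infty$ and then $m\to\infty$, we obtain
$$\sup_mG_m(\rho,1)\ge\frac{(1-\rho)^2}{1+\zeta}\sum_{j\ge1}\frac{\delta(1-\delta)^{j-1}}{(1-\rho_0\delta)^{2j}}=\frac{(1-\rho)^2}{(1+\zeta)(1-2\rho_0+\rho_0^2\delta)}.$$
Let $\delta,\zeta\to0$, and use $(1-\rho)^2\ge1/4$.

For Part 2, we treat a provider delay followed by a viewer delay as a single kernel.

**Lemma 5.** *For $\alpha,\beta\in(0,1]$, the kernel of $A_\alpha A_\beta$ is bounded above by a nonincreasing kernel with sum at most $3/\mathrm e$.*

*Proof.* The kernel is $p(d)=\alpha\beta\sum_{i=0}^d(1-\alpha)^i(1-\beta)^{d-i}$. As a convolution of geometric distributions, it is log-concave and hence unimodal. If $n$ is a mode, its least nonincreasing majorant has sum $np(n)+\sum_{d\ge n}p(d)$.

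We bound this expression for every $n$. It equals $1$ for $n=0$, so let $n\ge1$. By continuity, we may assume $\alpha\ne\beta$. Put $\psi(z)=(1-z)^{n+1}(1+nz)$. Summing geometric series and applying Cauchy's mean value theorem to $\psi(z)/z$ and $1/z$ gives
$$np(n)+\sum_{d\ge n}p(d)=\frac{\beta\psi(\alpha)-\alpha\psi(\beta)}{\beta-\alpha}=\psi(z)-z\psi'(z)$$
for some $z\in(0,1)$.

The last expression has derivative $n(n+1)z(1-z)^{n-1}(1-(n+2)z)$. It is therefore largest at $z=1/N$, where $N=n+2$, and its value there is
$$3\Big(1-\frac1N\Big)^{N-1}\Big(1-\frac2{3N}\Big).$$
This is at most $3/\mathrm e$, because $\ln(1-\frac2{3N})\le-\frac2{3N}$ and
$$(N-1)\ln\Big(1-\frac1N\Big)=-1+\sum_{i\ge1}\frac{N^{-i}}{i(i+1)}\le-1+\frac1{2N}+\frac1{6N(N-1)}\le-1+\frac2{3N}.\qquad∎$$

**Part 2.** By (5),
$$X\le B+D^2\sum_{k,l}A_{\eta_k}A_{\xi_l}(w_{k,l}e_l),\qquad\sum_{k,l}w_{k,l}e_l\le\rho X.$$
Lemmas 4 and 5 give $\|X\|\le B\sqrt T+(6\rho/\mathrm e)\|X\|$. Lemma 4 also gives $\|Y\|\le2\|X\|$. Hence $Q\le4/(1-6\rho/\mathrm e)^2$, and Lemma 3 finishes the proof. ∎

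### A.6 Proof of Corollary 1

For $\rho<1/2$, apply Theorem 2 with $r=1/2$, where $\Gamma(r)=1$. For $\rho\ge1/2$, monotonicity and Theorem 4 give $\sup_mG_m(\rho,\sigma)\ge1/(4(1-2\rho'))$ for every $\rho'\in(0,1/2)$, so the supremum is infinite. The polynomial bound at $\rho=1/2$ is the second bound of Theorem 2. For $\rho>1/2$, Theorems 1 and 2 give the limit. ∎
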